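# Analysis of Non-Persistent CSMA Protocols with Resonant Waiting Times

Claude

*Autonomous unpublished manuscript*

*Abstract* — In non-persistent CSMA, a node that finds the channel busy waits before sensing again. We ask for which waiting times the protocol attains full throughput. The network has $n\ge2$ buffered nodes, exact mini-slot timing, and exponential backoff with any finite cutoff phase. We make no independence approximation. For bounded waiting times the answer is arithmetic: the protocol is throughput-optimal if and only if the transmission cycle and all possible re-sensing intervals, counted in mini-slots, have a common divisor greater than one. The retransmission factor, the cutoff phase and $n$ play no role in this criterion. Without a common divisor, and with the protocol parameters fixed, the maximum stable throughput for equal input rates is exponentially small in $n$, and we determine it up to a factor $1+o(1)$. A waiting time of exactly one packet length satisfies the criterion. For this waiting time and equal input rates, the mean delay is of order $n\ln n$ at every fixed positive load below capacity.

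## I. INTRODUCTION

Carrier Sense Multiple Access (CSMA) lets nodes share a channel by listening before they send. In its non-persistent form (NP-CSMA), a node that hears a transmission stops listening and returns after a waiting time. Kleinrock and Tobagi [2] computed the throughput under the assumption that the attempts form a Poisson stream, and studied stability in [3].

Wong, Yin and Lee [1] added input buffers and $K$-Exponential Backoff, and treated the buffers as independent. They observe that the protocol leaves the waiting time open, state that the stable regions do not depend on it, and set it to one slot. They conclude that Geometric Retransmission ($K=1$), like every finite cutoff, cannot scale to large networks.

Several related systems have been analyzed without assuming independence. Asymptotic stable regions for Aloha and CSMA with fixed access probabilities are obtained in [4]. Superlinear polynomial backoff attains full throughput with finitely many buffered nodes [5], although no backoff protocol is stable with an infinite population [6]. Saturated exponential backoff can behave very differently from its mean-field model [7]. Full throughput is also attained by protocols that use queue lengths [8] or, with delay linear in $n$, node identities and common feedback [9]. To our knowledge, the dependence of the stable region of NP-CSMA on the waiting time has not been determined.

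This paper shows that the waiting time is decisive. Let $a$ be the ratio of propagation delay to packet length. With the one-slot wait chosen in [1], every finite cutoff is stable at every aggregate input rate below $1/(1+a)$, for every $n$ and every retransmission factor. For $a=0.1$ this rate is $0.91$, whereas the maximum of the throughput formula in [1], [2] is $0.62$. If the wait is one mini-slot longer or shorter, the maximum stable throughput for equal input rates is exponentially small in $n$.

The reason is a resonance. Between two consecutive transmissions the channel is sensed idle for a single mini-slot. A node whose sensing times lie in the wrong residue class misses every such gap. A node that passes up one opportunity is therefore excluded until the transmissions stop. The contenders eliminate each other, and a lone survivor keeps the channel.

Elimination by coin tossing [10], [11] and holding the channel until the buffer empties [12] are known design principles. Here both arise from the waiting time alone. Phase effects of deterministic timing are known in other networks [13]. Our proofs borrow the jammed channel of Aldous [14] and the work decomposition used for polling systems [15].

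Section II sets up the Markov chain, and Section III characterizes the throughput-optimal waiting times. Section IV gives the stability threshold for all other bounded waiting times. Section V treats the delay under one-slot waiting, and Section VI concludes. Two lemmas are proved in the appendices.

## II. MARKOV CHAIN OF THE NETWORK

### A. *Protocol and Embedded Chain*

A packet transmission takes one slot, which consists of $M=1/a$ mini-slots, where $M\ge1$ is an integer. The *transmission cycle* has length $L=M+1$. Node $j$ has an infinite buffer and receives a packet in each mini-slot independently with probability $a\lambda_j\in(0,1)$. The aggregate input rate and the load are

$$\hat\lambda=\sum_{j=1}^n\lambda_j,\qquad \rho=(1+a)\hat\lambda. \tag{1}$$

Thus $\rho$ is the mean number of arrivals in $L$ mini-slots.

Fix a retransmission factor $0<q<1$ and a cutoff phase $1\le K<\infty$, and put $r=q^K$. The channel is sensed busy exactly when some node is transmitting. Suppose that a head-of-line packet in phase $i$ senses the channel in mini-slot $t$.

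- If the channel is idle, the packet is sent in mini-slots $t+1,\dots,t+M$ with probability $q^i$. Otherwise it *declines* and senses again at $t+1$.
- If the channel is busy, the packet waits $W\ge0$ mini-slots and senses again at $t+V$, where $V=W+1$.

The re-sensing intervals $V$ are independent and identically distributed, with finite support $\mathcal V$ and maximum $V_{\max}$. A transmission succeeds if no other starts with it. A collided packet moves to phase $\min(i+1,K)$, and after a success the next packet, if any, starts in phase 0. In both cases the node senses at $t+L$. A packet arriving at an empty node senses in the next mini-slot, in phase 0. The choice $W=M$ gives the sojourn times of [1, Eq. (15)].

Call a mini-slot in which the channel is idle an *epoch*, and the passage to the next epoch a *step*. At an epoch we record the queue lengths $Q_j$. For each non-empty node we also record its phase and its *position*, the number of mini-slots until it next senses. Positions are less than $V_{\max}$. A node at position 0 is *present*. These data form a Markov chain with two kinds of steps.

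In a *silent* step nobody transmits. It lasts one mini-slot. Positive positions decrease by one, present nodes remain present, and an empty node that receives a packet becomes present.

A *busy* step is a success or a collision, and lasts $L$ mini-slots. Its transmitters are present at the next epoch unless they have become empty. Every other non-empty node has an offset, equal to 1 if it declined and to its position otherwise. An empty node whose first packet arrives in the $u$-th mini-slot of the step has offset $u$. Independent copies of $V$ are added to each offset until it is at least $L$, and subtracting $L$ gives the new position.

The empty state is accessible from every state. Indeed, without arrivals, whenever some node is present we can arrange either a success or a collision that reduces the number of nodes in phase 0. We restrict the chain to the class of the empty state, and call the network *stable* if this class is positive recurrent.

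Let $N=\sum_jQ_j$. We use Foster's criterion in the following form. If the mean change of $N$ over some fixed number of steps is at most a negative constant outside a finite set, then the network is stable. Since the increments of $N$ are bounded, the stationary $N$ then has a finite exponential moment [16].

### B. *Jammed Nodes*

The waiting time enters through the integer

$$d=\gcd(\{L\}\cup\mathcal V). \tag{2}$$

A *jammed node* is a non-empty node that follows the protocol on a channel where every step is busy and all its transmissions collide. If $d=1$, its sensing times while waiting form an irreducible random walk modulo $L$, so it always returns to an epoch. Let $\mu$ be the mean number of steps from an epoch at which it declines to the next epoch at which it is present.

For $d=1$, the phase and position of a jammed node form a finite chain with one recurrent class, which lies in phase $K$. This class is aperiodic, because a transmitting node is present again after one step. By the renewal theorem, the stationary probability of transmitting at an epoch is

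$$\beta=\frac{r}{r+(1-r)\mu}. \tag{3}$$

## III. STABLE REGIONS

Each success occupies $L$ mini-slots, and a stable network is empty for a positive fraction of the time. Stability therefore requires $\rho<1$. The protocol is *throughput-optimal* if it is stable for all input rates with $\rho<1$. We show that this is equivalent to the following condition.

**Resonance Condition:**

**RC.** *The transmission cycle and all re-sensing intervals have a common divisor greater than one, that is, $d>1$.*

**Theorem 1.** *Let $n\ge2$, $0<q<1$ and $1\le K<\infty$.*

*(i) If RC holds, the network is stable if and only if $\rho<1$. The mean delay is finite throughout this region.*

*(ii) If RC fails, there is $\rho_n<1$ such that the network with equal input rates is unstable for $\rho>\rho_n$.*

Proof: (i) Call a state *locked for $j$* if node $j$ is present in phase 0 and every other node is non-empty with a position not divisible by $d$. In such a state $j$ succeeds, and the other positions are unchanged modulo $d$. The state therefore remains locked until $j$ is empty.

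Call a state *open* if it is of one of two types:

- (A) at least two nodes are present, or a node in a positive phase is present;
- (B) no node is present and some node is empty.

We claim that there are $k_0$ and $\epsilon>0$ such that, from any open state with $Q_j>0$, a state locked for $j$ is reached within $k_0$ steps with probability at least $\epsilon$. It suffices to exhibit a path of bounded length.

From type (B), wait until the first waiting node becomes present, and let the only arrival be at an empty node in the last of these silent steps. This gives type (A).

From type (A), let every empty node receive a packet in the first step, and apply the following rule repeatedly. If some present node is in phase 0, all present nodes transmit. Otherwise all decline. This rule preserves type (A) and produces no success. It produces at most $n$ collisions, since each removes a node from phase 0. Within a bounded number of steps we therefore see $V_{\max}$ consecutive silent steps with all nodes non-empty. All nodes are then present in positive phases. Now let $j$ alone transmit, and let it receive a packet. All other positions become congruent to 1 modulo $d$, which proves the claim.

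Start from a state with $Q_j>s$ and run $s$ steps. Node $j$ stays non-empty, so the mean number of open states visited is at most $k_0/\epsilon$. A state that is not open either gives a certain success, or has all nodes non-empty and none present. By the step rules, a state of the latter kind can only follow another of the same kind. Such states therefore occur only in the first $V_{\max}$ steps. Consequently

$$E[N(s)-N(0)]\le-(1-\rho)s+k_0/\epsilon+V_{\max}. \tag{4}$$

For large $s$ this is negative, and it applies whenever $N(0)>ns$. Foster's criterion and Little's law give (i).

(ii) Consider the saturated network, whose buffers never empty. Its phases and positions form a finite chain. From any state, some node becomes present and may then transmit at every epoch. The others are then jammed nodes. Since $d=1$, each of them can reach an epoch and keep transmitting. Hence the state with all nodes present in phase $K$ is accessible from every state.

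The stationary law is therefore unique and symmetric, and it gives positive probability to collisions. Let $\rho_n<1$ be the long-run number of successes per $L$ mini-slots. If the input rates are equal and $\rho>\rho_n$, then at each node the arrivals minus the saturated successes tend to $+\infty$ almost surely. Started with sufficiently long queues, the actual network thus agrees with the saturated network forever with positive probability. Such starting states are accessible, so the network is unstable. □

The one-slot wait has $V=L$ and satisfies RC. Random waits can satisfy it too. For example, if $L$ is even, every bounded distribution on odd values of $W$ is throughput-optimal.

## IV. ANALYSIS OF NON-RESONANT WAITING

When RC fails, a positive fraction of the backlogged nodes reaches every gap. If $n$ independent stationary jammed nodes are observed at an epoch, exactly one transmits with probability

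$$\sigma_n=n\beta(1-\beta)^{n-1}. \tag{5}$$

The next theorem shows that this is asymptotically the stability threshold.

**Theorem 2.** *Fix $a$, $q$, $K<\infty$ and a distribution of $V$ with $d=1$. For every $\epsilon>0$ and all sufficiently large $n$, the network is stable for all input rates with $\rho\le(1-\epsilon)\sigma_n$. It is unstable for equal input rates with $\rho\ge(1+\epsilon)\sigma_n$.*

Proof: Choose $\ell=O(\ln n)$ so that, from any initial state, a jammed node is within $n^{-2}$ of stationarity in total variation after $\ell$ steps. Take $k\le n$ independent jammed nodes with arbitrary initial states, and let $H_t$ be the number that transmit at epoch $t$. Uniformly in $t\ge\ell$ and $k\ge1$,

$$\Pr\{H_t=0\}=(1+o(1))(1-\beta)^k,\qquad \Pr\{H_t=1\}=(1+o(1))\sigma_k. \tag{6}$$

For $s<t$, consider the probability that a stationary jammed node transmits at $t$ but not at $s$. It is positive for every lag, because a node can return from a wait and then transmit any number of times in a row. It tends to $\beta(1-\beta)$ as the lag grows, so it is bounded below. Thus for $\ell\le s<t$, each node avoids both epochs with probability at most $1-\beta-c$, for some $c>0$. For $k\ge n/2$ it follows that

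$$\Pr\{H_s\le2,\ H_t\le2\}\le k^4(1-\beta-c)^{k-4}\le\sigma_ke^{-c'n}. \tag{7}$$

Call a step a *break* if it is not a collision. If no empty node receives a packet, the non-empty nodes can be coupled with independent jammed nodes up to and including their decisions at the first break.

*Stability.* Start with $k\ge1$ non-empty nodes. With probability $1-o(1)$ there is no arrival in the next $(n+V_{\max})L$ mini-slots, and we condition on this event. Within $V_{\max}$ steps some node is present. Count epochs from then on, and let $\tau$ be the first break.

At every epoch up to $\tau$ some node is present, so a success is at least $r$ times as likely as silence. Hence, for every $t$,

$$\Pr\{\tau\le t,\ \text{success at }\tau\}\ge(r/2)\Pr\{\tau\le t\}. \tag{8}$$

If $k<n/2$, then (6) and (8) with $t=\ell$ give a success probability of at least $c(1-\beta)^{n/2}$, which exceeds $n\sigma_n$ for large $n$.

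If $k\ge n/2$, put $e_0=\Pr\{\tau<\ell\}$. Condition on $\tau\ge\ell$ and on the state at epoch $\ell$. Apply Bonferroni's inequality, with (6) and (7), to the events $\{H_t=1\}$ for $2\ell\le t<n$. This gives $\Pr\{\tau<n\mid\tau\ge\ell\}\ge(1-o(1))n\sigma_k$. By (6), the probability that the first break is silent and lies in $[\ell,n)$ is $O(\sigma_k)$. A success therefore occurs before epoch $n$ with probability at least

$$re_0/2+(1-e_0)(1-o(1))n\sigma_k-O(\sigma_k)\ge(1-o(1))n\sigma_n.$$

The mean number of arrivals in $n+V_{\max}$ steps is at most $(1-\epsilon+o(1))n\sigma_n$. Foster's criterion gives stability.

*Instability.* By the proof of Theorem 1(ii), it suffices to show that $\rho_n\le(1+o(1))\sigma_n$. In the saturated network, group the breaks into *clusters*, separated by runs of at least $\ell$ collisions.

We first show that, from any state, the mean number of breaks before such a run is $O(1)$. Choose $t_0$, independent of $n$, such that a jammed node transmits with probability at least $\beta/2$ at each epoch $t\ge t_0$. Within $V_{\max}$ steps some node is present. With probability $r^{t_0}$, its own coin tosses make it transmit $t_0$ times in a row whatever its phases. The other nodes are then independent jammed nodes. With probability $1-o(1)$, at least two of them transmit at each of the next $\ell$ epochs. If this trial fails, we start a new one at once. Each trial contains at most $V_{\max}+t_0+1$ breaks and succeeds with probability at least $r^{t_0}/2$, which gives the bound.

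Now consider a fixed epoch in stationarity, and couple with jammed nodes started $\ell$ steps earlier. By (6), a cluster starts there with a success with probability at most $(1+o(1))\sigma_n$. It starts with a silent step with probability $o(\sigma_n)$. After a success, the other $n-1$ nodes remain coupled until the next break. By (7), the probability that a cluster starts there with a success and contains a second break is at most $\ell\sigma_ne^{-c'n}$.

The stationary probability of a break is therefore $p_{\rm br}\le(1+o(1))\sigma_n+O(1)\,o(\sigma_n)$. Since $\rho_n\le p_{\rm br}/(1-p_{\rm br})$, the theorem follows. □

For a constant $V$ coprime to $L$, a declining node senses at offsets $1,1+V,1+2V,\dots$. Hence $\mu$ is the least positive solution of

$$\mu L\equiv1\pmod V. \tag{9}$$

For example, take $a=0.1$, $q=1/2$, $K=1$ and equal input rates. Theorems 1 and 2 give the following values.

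| Waiting time (slots) | $V$ | $\mu$ | Maximum stable throughput |
|---|---|---|---|
| 0.9 | 10 | 1 | $\sim n2^{-n}/1.1$ |
| 1.0 | 11 | resonant | $1/1.1$ for every $n$ |
| 1.1 | 12 | 11 | $\sim (n/12)(11/12)^{n-1}/1.1$ |

## V. ANALYSIS OF ONE-SLOT WAITING

The constants in (4) deteriorate at least exponentially with $n$, so Theorem 1 leaves open whether full throughput costs an enormous delay. We now show that it does not for one-slot waiting and equal input rates.

Throughout this section and the appendices, $V=L$, and each node has arrival probability $\gamma=\rho/(nL)$ per mini-slot. Put $\Lambda=\ln n$. The positive constants $c,C$ depend only on $a,q,K,\rho$, and $n$ is large.

### A. *Rounds*

A *round* starts after a silent step and ends with the next silent step. Its *members* are the nodes present at its start. Since $V=L$, busy steps leave positive positions unchanged and move declining nodes to position 1. A node that declines is thus excluded for the rest of the round, and is a member of the next round.

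An empty node whose first packet arrives in the last mini-slot of a busy step becomes present. We call it a *newcomer*. If that packet arrives earlier in the step, the node is *parked* at a positive position for the rest of the round. In mean, there are no more newcomers than parked nodes.

At most one member succeeds in a round, because all other members must first have declined. We call it the *winner*. No other queue can end the round below its initial length.

At the start of a round, let

- $Z$ be the number of empty nodes, and $X=1/(\gamma Z)\in[2,\infty]$;
- $R$ be the number of members in phase $K$;
- $J$ be the number of other non-empty nodes;
- $P$ be the conditional probability that one of those $R$ members wins.

Let $I$ be the indicator that there is a winner, and let $Y$ be the number of nodes parked in the round. A prime denotes the value at the start of the next round. Then

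$$Z'\le Z+I-Y. \tag{10}$$

Measure lengths in units of $L$ mini-slots. The round has length $D=S+U$, where $S$ is the number of successes and $U$ is the length of the other steps. Let $w$ be the mean of $U$ given the initial state.

**Lemma 1.** *Uniformly in the initial state of a round, the following hold.*

*(a) $E[U^2]\le C\Lambda^2$, and $w\ge c\Lambda$ if $R\ge n/4$.*

*(b) Let $k$ be fixed and sufficiently large. If there are at least $k$ members and $Z\ge n/2$, then $E[Y]\ge c\ln k$ and $\Pr\{Y\ge2L\}\ge3/4$.*

*(c) Each member wins with probability at least $P/n$. Moreover, $P\ge cR/n$ and $E[I]\le P+CJ/(R+1)$.*

*(d) Let $B$ be fixed and $X\le B\Lambda$. The round has more than $\Lambda^3$ steps with probability at most $n^{-3}$. The number of successes in its first $\Lambda^3$ steps has second moment at most $CX^2$.*

Let $\pi$ be the stationary law of the state $\xi$ at the start of a round. We call a sequence of laws $\nu=\nu_n$ *nearly invariant* if, uniformly over bounded functions $f$,

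$$E_\nu[f(\xi')-f(\xi)]=o(\|f\|_\infty/n). \tag{11}$$

In particular, $\pi$ is nearly invariant.

**Lemma 2.** *If $\nu$ is nearly invariant, then $E_\nu[Y]\le1+o(1)$, $E_\nu[J]=O(1)$ and $\nu\{R\ge n/4\}\to1$.*

The proofs are in Appendices I and II. Together the lemmas give $c\Lambda\le E_\nu[w]\le C\Lambda$.

### B. *Balance Equations*

Put $m=N/n$. For a step, let $\delta_j$ indicate a success of node $j$, let $\delta=\sum_j\delta_j$, and write the length of the step as $u+\delta$. Given the transmission decisions, each node receives $\rho(u+\delta)/n$ packets in mean. Let $\langle\cdot\rangle$ denote the mean, under $\pi$, of a sum over the steps of a round.

Stationarity of $N$ gives

$$E_\pi[D]=E_\pi[U]/(1-\rho)=\Theta(\Lambda). \tag{12}$$

The stationary queue lengths have finite moments by the proof of Theorem 1. Stationarity of $N^2$ and of $\sum_jQ_j^2$ therefore gives

$$(1-\rho)\langle m(u+\delta)\rangle=\langle mu\rangle+O(\Lambda/n),\qquad \Big\langle\sum_jQ_j\delta_j\Big\rangle=\rho\langle m(u+\delta)\rangle+O(\Lambda). \tag{13}$$

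Here the squared increments have mean $O(1)$ per step, and a round has $O(\Lambda)$ steps in mean.

Within a round, the increase of $N$ is at most the sum of two terms. The first is the number of arrivals during collisions, whose second moment is $O(\Lambda^2)$. The second is the maximum partial sum of arrivals minus departures over the successful steps. These increments are independent $\mathrm{Bin}(nL,\gamma)-1$ variables of mean $\rho-1<0$, so the maximum has a second moment bounded in $n$. By the Cauchy–Schwarz inequality,

$$\langle mu\rangle\le E_\pi[mw]+O(\Lambda^2/n). \tag{14}$$

### C. *Mean Delay*

**Theorem 3.** *Fix $a$, $q$, $K<\infty$ and $0<\rho<1$. With one-slot waiting and equal input rates, there are $c,C>0$ such that the stationary mean delay satisfies*

$$c\,n\ln n\le E[T]\le C\,n\ln n\qquad\text{for all }n\ge2. \tag{15}$$

Proof: By Theorem 1 we may assume that $n$ is large. By Little's law we must show that the time average of $m$ is $\Theta(\Lambda)$.

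*Lower bound.* The identity of the successful node can change only at the first success of a winner or of a newcomer. By Lemma 2, this happens at most $2+o(1)$ times per round in mean. By (12), a stationary window of $\epsilon n\Lambda$ mini-slots therefore serves at most $2+C\epsilon n$ different nodes in mean.

For small $\epsilon$, symmetry shows that node 1 is served in the window with probability at most $1/4$. With probability tending to one, it receives at least $\epsilon\rho\Lambda/(2L)$ packets in the window. Its mean queue length is thus at least $c\Lambda$.

*Upper bound.* The time average of $m$ is $\langle m(u+\delta)\rangle/E_\pi[D]+O(1/n)$. By (12)–(14), it suffices to prove that $E_\pi[m]=O(\Lambda)$.

Suppose instead that $E_\pi[m]/\Lambda\to\infty$ along a subsequence. Define the backlog-weighted law $\nu(\xi)=m(\xi)\pi(\xi)/E_\pi[m]$. By stationarity and (12),

$$\big|E_\pi[m(f(\xi')-f(\xi))]\big|=\big|E_\pi[(m-m')f(\xi')]\big|\le C\|f\|_\infty\Lambda/n.$$

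Hence $\nu$ is nearly invariant. We derive a contradiction in three steps.

*Step 1: service of the winner.* While the winner transmits, at most $Z$ nodes are empty, so each step produces a newcomer with probability at most $1/X$. Suppose that $j$ wins and that $0\le k<Q_j$. Its $(k+1)$-st success then occurs with probability at least $(1-1/X)^k$, and finds at least $Q_j-k$ packets in its buffer.

For fixed $B$, write $X_B=\min(X,B\Lambda)$. We have

$$\sum_{k<Q_j}(Q_j-k)(1-1/X)^k\ge Q_jX_B-X_B^2.$$

All packets held by non-members arrived in the preceding $L$ rounds, so their mean number under $\pi$ is $O(\Lambda)$. Lemma 1(c) now gives $\langle\sum_jQ_j\delta_j\rangle\ge E_\pi[mPX_B]-O(\Lambda^2)$. Combine this with (13) and (14), and divide by $E_\pi[m]$. For every fixed $B$ we obtain

$$E_\nu[PX_B]\le\frac{\rho}{1-\rho}E_\nu[w]+o(\Lambda). \tag{16}$$

By the lemmas, $P\ge c$ with $\nu$-probability $1-o(1)$. Thus $\limsup E_\nu[X_B]/\Lambda\le C$, with $C$ independent of $B$. Along a further subsequence, $X/\Lambda$ converges in law under $\nu$ to a variable $X^*$ with finite mean.

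Fix $b\ge1$ and put

$$B=b^3,\qquad \mathcal A=\{X\le b\Lambda\},\qquad \eta=E[X^*;X^*\ge b].$$

Write $F\preceq G$ if $F\le G+(C\eta+C/b+o(1))\Lambda$, with $C$ independent of $b$. Convergence in law and $w\le C\Lambda$ give

$$E_\nu[X_B;\mathcal A^c]\preceq0,\qquad E_\nu[w;\mathcal A^c]\preceq0. \tag{17}$$

For an initial state in $\mathcal A$, stop the round after $\Lambda^3$ steps if it has not ended. Let $\bar D$ be the mean length of the stopped round, and $\bar S_j$ the mean number of successes of $j$ in it. By Lemma 1(a) and (d),

$$\bar D=\sum_j\bar S_j+w+o(1)\le Cb\Lambda. \tag{18}$$

*Step 2: balance of empty nodes.* Define

$$g_j=e^{-Q_j/(B\Lambda)},\qquad g=\frac1n\sum_jg_j,\qquad h(z)=\sum_{k=1}^z\min\Big(\frac1{\gamma k},\,b\Lambda\Big).$$

The function $h$ is concave, and $h(n)=O(n\ln\Lambda)$. By (10),

$$h(Z')-h(Z)\le X_b(I-Y). \tag{19}$$

On $\mathcal A$, the stopped round has at most $2\Lambda^3=o(Z)$ arrivals, except with probability $e^{-\Lambda^3/3}$. Until this number is exceeded, each busy step parks at least $(1-o(1))\gamma Z$ nodes in mean. Hence $X\,E[Y\mid\xi]\ge\bar D-o(\Lambda)$ on $\mathcal A$. Also, the lemmas give $E_\nu\big[X_b(E[I\mid\xi]-P)\big]=o(\Lambda)$, where the integrand is nonnegative.

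Let $v$ be either 1 or $1-g$. In one round $v$ can fall by at most $1/n$, since only the winner's queue can shrink. By (11), $E_\nu|v'-v|=O(1/n)$. Applying (11) to $vh(Z)$ therefore gives $E_\nu[v(h(Z')-h(Z))]=O(\ln\Lambda)$. With (19), this yields

$$E_\nu[v\bar D;\mathcal A]\le E_\nu[vPX_b]+o(\Lambda). \tag{20}$$

*Step 3: balance of packets.* Apply (11) to $f=B\Lambda\sum_j(1-g_j)$. Its mean increment under $\nu$ is $o(\Lambda)$.

Each summand of $f$, as a function of $Q_j$, has derivative $g_j$ and second derivative bounded in absolute value by $1/(B\Lambda)$. On $\mathcal A$, the total numbers of arrivals and of successes in the stopped round have second moments at most $Cb^2\Lambda^2$. By Taylor's formula, Wald's identity and Lemma 1(d), the mean increment of $f$ from a state in $\mathcal A$ is at least

$$\rho g\bar D-\sum_jg_j\bar S_j-Cb^2\Lambda/B-o(1).$$

From any state, $f$ falls by at most $\min(S,B\Lambda)$. By Lemma 1(d), this has mean at most $CX_B$. Using (17), we obtain

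$$\rho E_\nu[g\bar D;\mathcal A]\preceq E_\nu\Big[\sum_jg_j\bar S_j;\mathcal A\Big]. \tag{21}$$

On $\mathcal A$, Step 1 gives $\bar S_j\ge(PX/n)(1-e^{-Q_j/X})$ for each member, up to stopping errors whose sum is $o(1)$. Moreover, $(1-g_j)e^{-Q_j/X}\le X/(B\Lambda)\le b/B$. Empty nodes have $g_j=1$, and there are at most $J$ other non-members. Therefore

$$\sum_j(1-g_j)\bar S_j\ge PX\,(1-g-J/n-b/B)-o(1).$$

Combining this with (17), Lemma 2 and (20) for $v=1-g$ gives

$$E_\nu[(1-g)\bar D;\mathcal A]\preceq E_\nu\Big[\sum_j(1-g_j)\bar S_j;\mathcal A\Big]. \tag{22}$$

Add (21) and (22). Since $\rho<1$, equation (18) gives $\rho E_\nu[\bar D;\mathcal A]\preceq E_\nu[\bar D-w;\mathcal A]$. Now use (17), then (20) with $v=1$, and then (16) with $b$ in place of $B$:

$$E_\nu[w]\preceq(1-\rho)E_\nu[\bar D;\mathcal A]\preceq(1-\rho)E_\nu[PX_b]\preceq\rho E_\nu[w].$$

Since $E_\nu[w]\ge c\Lambda$, it follows that $(1-\rho)c\le C\eta+C/b$. The right side tends to zero as $b\to\infty$, a contradiction. □

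## VI. CONCLUSION

For NP-CSMA with a finite cutoff phase and bounded waiting times, throughput optimality is decided by a greatest common divisor. With one-slot waiting and equal input rates, even Geometric Retransmission with a fixed factor $q$ has mean delay of order $n\ln n$ at every fixed load in $(0,1)$. The nodes need no identities, no queue-length weights and no knowledge of $n$.

The effect requires exact mini-slot timing. The collapse seen in the simulations of [1] is qualitatively what Theorem 2 gives for non-resonant timing, but that paper does not describe its simulator closely enough to tell which timing was used. We have not treated $K=\infty$, the order of the delay for unequal rates or other resonant waits, or the leading constant in (15).

## APPENDIX I. PROOF OF LEMMA 1

Define the *stamina* $G_j$ of a member as the number of consecutive epochs, from the start of the round, at which it would transmit if all its transmissions collided. The staminas are independent of each other and of the arrivals. They satisfy

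$$r^t\le\Pr\{G_j\ge t\}\le r^{t-K}, \tag{23}$$

with equality on the left for members in phase $K$.

*(a) and (b).* Let $H_k$ be the size of the $k$-th collision of the round, or 0 if there is none. At the epoch after this collision, the mean number of transmitters is at most $qH_k+1$.

If a run of successes follows, each of its steps leaves at most one old transmitter and adds a binomial number of newcomers with mean at most $n\gamma\le1/2$. A binomial variable conditioned to be at least $t$ has mean at most $t$ plus its unconditioned mean. The collision ending the run, if there is one, therefore has conditional mean size at most 3. Hence the conditional mean of $H_{k+1}$ is at most $qH_k+4$.

In addition, the step after the $k$-th collision is silent with probability at least $(1-q)^{H_k}/2$. Use the first estimate when $H_k\ge8/(1-q)$, and both estimates otherwise. For a large constant $C_0$ and some $\kappa<1$, the variable $(H_k+C_0)1\{H_k>0\}$ then contracts in conditional mean by the factor $\kappa$. Thus

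$$\Pr\{\text{at least }k\text{ collisions}\}\le(n+C_0)\kappa^{k-1}, \tag{24}$$

which gives $E[U^2]\le C\Lambda^2$.

Suppose there are at least $k$ members, and put $t=\lfloor\ln k/(2\ln(1/r))\rfloor$. By (23), with probability tending to one as $k\to\infty$, two members have stamina at least $t$. The first $t$ steps are then collisions. Taking $k=\lceil n/4\rceil$ completes (a).

For fixed $k$ and $Z\ge n/2$, consider the initially empty nodes that are parked in these $t$ steps. Their number is binomial with mean at least $(n/2)tM\gamma(1-\gamma)^{tL}\ge ct$. This proves (b).

*(c).* Let the newcomers evolve as if every step were a collision. Let $\Gamma$ be the set of epochs, numbered from 1, at which none of them transmits. This set is independent of the staminas. Member $j$ wins exactly when

$$\max_{l\ne j}G_l<t\le G_j\quad\text{for some }t\in\Gamma. \tag{25}$$

This event is increasing in $G_j$ and decreasing in the other staminas. By (23), each member therefore wins with at least the probability $P/R$ of a member in phase $K$. If $R=0$, then $P=0$ and the first assertion is trivial.

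Choose $t$ with $r^{t-K}\le1/(2n)<r^{t-K-1}$. With probability at least $Rr^t/2\ge cR/n$, exactly one member has stamina at least $t$ and that member started in phase $K$. Each initially empty node transmits at epoch $t$ with probability at most $\gamma/(1-q)$, independently of the others. Hence $\Pr\{t\in\Gamma\}\ge c$, and $P\ge cR/n$.

Finally, (23) shows that the law of any stamina has density at most $r^{-K}/(1-r)$ with respect to the law for phase $K$. A member in a lower phase thus outlasts all $R$ members in phase $K$ with probability at most $C/(R+1)$. Summing over these members bounds $E[I]$.

*(d).* By Chernoff's bound, the first $\Lambda^3$ steps contain at most $2\Lambda^3$ arrivals, except with probability $e^{-\Lambda^3/3}$. Until this number is exceeded, at least $Z/2$ nodes are empty.

During that time, each success is the last of the round with conditional probability at least $c/X$. If its sender becomes empty, it suffices that no newcomer arrives. Otherwise it suffices that exactly one newcomer arrives, that no further newcomer arrives during the resulting collision, and that both nodes then decline.

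The probability of at least $k$ successes in the first $\Lambda^3$ steps is therefore at most $(1-c/X)^{k-1}+e^{-\Lambda^3/3}$. Together with (24), this proves (d). □

## APPENDIX II. PROOF OF LEMMA 2

Applying (11) to $Z$ and using (10) gives $E_\nu[Y]\le1+o(1)$.

Write $J=J_1+J_2$, where $J_1$ counts non-empty non-members and $J_2$ counts members in phases below $K$. The sum of all positions is at most $Ln$, and its increment in a round is at most $LY-J_1$. Hence $E_\nu[J_1]=O(1)$.

Next let $i_j$ be the phase of node $j$, with $i_j=0$ for an empty node, and consider $\sum_j(K-i_j)$. Each of the $J_2$ members transmits at the first epoch with probability at least $r$. Unless it has a success in the round, its term then falls by at least one. Only nodes with a success can increase their terms, and their mean number is at most $1+E_\nu[Y]$. Thus

$$rE_\nu[J_2]\le(K+1)(1+E_\nu[Y])+o(1)=O(1).$$

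Let $F=n-Z=R+J$ be the number of non-empty nodes. It remains to show that $\nu\{F\le n/2\}\to0$. Fix a large $k$. If $k\le F\le n/2$ and $J\le k/2$, then Lemma 1(b) gives $E[Y\mid\xi]\ge c\ln k$. Therefore

$$\limsup_n\nu\{k\le F\le n/2\}\le C/k+C/\ln k. \tag{26}$$

To treat $F<k$, observe $F$ after every block of $L$ rounds. It has three properties.

1. It falls by at most $L$ in a block, by (10).
2. If $k\le F\le n/4$, it rises by at least $L$ with probability at least $3/4$. Indeed, every initially non-empty node becomes a member by the last round of the block, and remains a member until it wins. That round thus has at least $F-L$ members. Either more than $n/2$ nodes are already non-empty, or Lemma 1(b) applies.
3. From any state, it is at least $k$ at the end of the block with probability at least some $c_k>0$ independent of $n$. It suffices that $k$ nodes receive packets in the final silent step.

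By the first two properties and the gambler's ruin formula, from $F\ge k$ the observed process exceeds $n/4$ before falling below $k$ with probability at least $2/3$. It then stays at least $k$ for $n/(5L)$ blocks. By the third property, the mean number of visits to $\{F<k\}$ among the first $n/(5L)$ observations is bounded, uniformly in $n$ and in the initial state.

By (11), the probability of $\{F<k\}$ at each of these observations differs from $\nu\{F<k\}$ by $o(1)$, uniformly. Averaging gives $\nu\{F<k\}\to0$. Letting $k\to\infty$ in (26) completes the proof. □
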